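# Local Game Guidance Is Worst-Case Optimal Among Continuous Policies in Weakly Misaligned Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent guided policy search steers a policy toward the equilibria of linear quadratic (LQ) games built along that policy's own rollouts. Its fixed points need not be feedback Nash equilibria, and it has been unclear how much an agent can gain by deviating from them. We determine the worst-case order of this Nash gap for deterministic discounted games whose costs are within $\varepsilon$ of a regular game without first-order externalities, such as a nonlinear cooperative, zero-sum or decoupled game. With bounded third derivatives, LQ guidance that keeps all second-order terms has a locally unique fixed point, with gap $O(\varepsilon^4)$ at every state. With $k+1$ bounded derivatives, local games of degree $k$ give $O(\varepsilon^{2k})$. Guided updates in function space approach this fixed point exponentially fast, up to an error that vanishes as the guidance weight and horizon grow. This requires bounded gradient estimates, and an initial policy and terminal cost of fixed accuracy. The exponents are sharp. For each $k$ we construct a smooth perturbation of a cooperative game in which, for every $\varepsilon\in(0,1]$, every continuous deterministic policy has gap at least $c\,\varepsilon^{2k}$.

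## I. Introduction

Feedback Nash equilibria describe agents who react to the state and anticipate each other's reactions [2]. Policy gradients can fail to find them even in LQ games [3]. Li, Qu, Choi, Sojoudi and Tomlin [1] address this by penalizing the distance to a guiding policy. For LQ games and a fixed guide, they prove that a large penalty gives local stability, at the price of a bias toward the guide.

Their nonlinear algorithm, multi-agent guided policy search (MA-GPS), generates its own guide. It rolls out the current policy, solves an LQ game along the rollout, and uses the first control as the target. Like iLQGames [4], it relies on the premise that these local games approximate the nonlinear game well.

In optimal control, the fixed points of such a scheme are stationary points of the original problem. In games this fails. Each agent's incentives depend on the derivatives of the other agents' later policies, so an exact equilibrium depends on derivatives whose order grows with the horizon [5]. LQ guidance discards almost all of them. This raises a question: *how far from equilibrium is a policy that reproduces its own guidance, and could any other policy do better?*

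We answer both parts for games with a small misalignment $\varepsilon$ (Assumption 1). The dynamics and costs may be strongly nonlinear. The contributions are:

1. We identify the source of the bias. In finite-horizon games with any coupling, the first-order error of a nondegenerate fixed point of degree-$k$ guidance is bounded by products of externalities at $k$ distinct later stages (Proposition 1).
2. In infinite-horizon games under Assumption 1, we prove that degree-$k$ guidance has a locally unique fixed point, with Nash gap $O(\varepsilon^{2k})$. Given an approximate terminal cost, bounded gradient estimates and a large weight, guided updates started nearby reach this gap with a guidance horizon of $O(\log(1/\varepsilon))$. No exact equilibrium of the game is assumed to exist (Theorem 1).
3. We prove a matching lower bound for all continuous deterministic policies, however they are computed (Theorem 2).

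## II. Related works

**Iterative local game solvers.** Fridovich-Keil et al. [4] observe that fixed points of iLQGames need not be Nash equilibria. Laine et al. [5] introduce quasi-Nash equilibria by dropping higher policy derivatives. They bound the one-step error in a policy Jacobian by the dropped terms, and note that the accumulated error in the solution may be impossible to bound. A one-step estimate for Stackelberg games appears in [7], and [8] proves local convergence of a solver for similarly approximated conditions. Di and Lamperski [6] extend differential dynamic programming to games and study affine policies near one nominal trajectory. Our degree-two backward step is theirs. To our knowledge, no earlier work bounds the Nash gap of such fixed points uniformly in the state and horizon, or gives a matching lower bound.

**Perturbations of tractable games.** Finite Markov team games perturbed by $\varepsilon$ are $O(\varepsilon)$-potential games [9]. Expansions in a weak coupling [10] and power series solutions of control problems [11] are classical. Here we analyze a trajectory-based scheme that never expands in $\varepsilon$, and find the order beyond which no continuous approximation can go.

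**Ill-posedness of feedback equilibria.** The Hamilton–Jacobi systems of differential games can be ill-posed [12], and continuity of Markov strategies is an old difficulty in intergenerational games [13]. Theorem 2 is a sharp quantitative result of this kind. Our proofs borrow three standard ideas: shaping costs by a potential [14], comparing Taylor polynomials at nearby points as in Whitney's theory [15], and the argument behind Landau's inequality [16].

## III. Background: dynamic games and local guidance

### A. Problem settings

There are $N$ agents, a state $x\in\mathbb R^n$, and a joint control $u=(u^1,\dots,u^N)\in\mathbb R^m$. Write $z=(x,u)$. The dynamics are $x_{t+1}=f(z_t)$, and agent $i$ minimizes $\sum_{t\ge0}\gamma^tc^i(z_t)$, where $0<\gamma<1$. A *policy* is a map $\pi:\mathbb R^n\to\mathbb R^m$, and $V^{i,\pi}(x)$ is the cost of its rollout from $x$.

A trajectory is *admissible* if $\gamma^t|x_t|^2\to0$. The *Nash gap* is
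$$
\operatorname{Gap}(\pi)=\sup\Big\{V^{i,\pi}(x_0)-\liminf_{T\to\infty}\sum_{t<T}\gamma^tc^i(z_t)\Big\}.
$$
The supremum runs over agents $i$, initial states $x_0$, and admissible trajectories on which all agents except $i$ follow $\pi$. We set $\operatorname{Gap}(\pi)=\infty$ if some rollout of $\pi$ is inadmissible or its cost does not converge. A *feedback Nash equilibrium* is a policy with zero gap.

### B. Weakly misaligned games

Fix an integer $k\ge2$ and consider the costs
$$
c^i=\bar c^i+\varepsilon g^i .
$$

**Assumption 1.** The maps $f,\bar c^i,g^i$ are $C^{k+1}$. There are a $C^2$ policy $\bar\pi$, functions $\bar V^i\in C^{k+1}$ of at most quadratic growth, and constants $M,L\ge1$ with $\gamma L^{k+1}<1$, such that the following hold with
$$
a^i(z)=\bar c^i(z)+\gamma\bar V^i(f(z))-\bar V^i(x),\qquad \bar z(x)=(x,\bar\pi(x)).
$$

- **(A1)** $a^i(\bar z(x))=0$ and $\nabla_ua^i(\bar z(x))=0$ for all $x$, where the gradient is in the joint control.
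- **(A2)** $a^i(x,\bar\pi(x)+h)\ge|h^i|^2/M-M|h^{-i}|^2$ for all $x,h$. The block matrix $[\partial_{u^i}\partial_{u^j}a^i(\bar z(x))]_{i,j}$ has an inverse of norm at most $M$.
- **(A3)** $|g^i|,|D\bar\pi|,|D^2\bar\pi|\le M$. On the tube $|u-\bar\pi(x)|\le1$, the derivatives of $f$ and $g^i$ of orders $1,\dots,k+1$, and those of $a^i$ of orders $2,\dots,k+1$, are bounded by $M$.
- **(A4)** The iterates of $\bar F=f\circ\bar z$ satisfy $|D\bar F^t(x)|\le ML^t$.

Thus $\bar\pi$ is a regular equilibrium at $\varepsilon=0$, at which no agent's control has a first-order effect on another agent's cost-to-go. We call such an effect an *externality*.

Condition (A1) holds at a smooth optimum of a cooperative game, at a smooth saddle point of a two-agent zero-sum game, and at smooth optima of decoupled control problems. It also holds for the penalty $\bar c^i=|u^i-\bar\pi^i(x)|^2$, with $\bar V=0$. Condition (A4) holds for every $\gamma$ if closed-loop sensitivities grow subexponentially, uniformly in the state.

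### C. Guidance of degree $k$

Let $\mathcal J^l_zh$ be the degree-$l$ Taylor polynomial of $h$ at $z$. The *backward step* takes a point $z=(x,u)$ and polynomials $W=(W^i)_i$ of degree at most $k$, and computes
$$
\begin{aligned}
q^i&=\mathcal J^k_z(c^i+\gamma W^i\circ f), &\qquad \nabla_{u^i}q^i(\cdot,v(\cdot))&=0\quad\text{for all } i,\\
\kappa&=\mathcal J_x^{k-1}v, & W^{+,i}&=\mathcal J^k_x\big[q^i(\cdot,\kappa(\cdot))\big].
\end{aligned}\tag{1}
$$
Here $v$ is defined near $x$, and $v(x)$ is the root closest to $u$. The *stage Jacobian* $\mathcal H=[\partial_{u^i}\partial_{u^j}q^i(\cdot,v)]_{i,j}$ is required to be invertible at $x$.

Given a policy $\pi$, a horizon $T\ge1$ and a terminal cost $\Phi=(\Phi^i)_i$, roll out $\pi$ from $x_0$. Set $W_T=\mathcal J^k_{x_T}\Phi$, and obtain $(q_t,\kappa_t,W_t)$ from $(z_t,W_{t+1})$ by (1). The guide is
$$
(\mathcal G_T\pi)(x_0)=\kappa_0(x_0).
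$$

For $k=2$, the map $v$ is affine and (1) is a coupled Riccati step. It coincides with the step in [1] when $f$ is affine and each $c^i$ is a state cost plus an own-control cost. In general it also keeps the remaining cost derivatives and the curvature of $f$.

A pointwise gradient step on the guided cost of [1], with the guide held fixed, is
$$
\pi_{j+1}=\pi_j-\eta\big(\Gamma_j+2\rho(\pi_j-\mathcal G_T\pi_j)\big).\tag{2}
$$
Here $\rho>0$ is the guidance weight, $\eta>0$ is the step size, and $\Gamma_j:\mathbb R^n\to\mathbb R^m$ stacks the agents' policy gradient estimates.

## IV. Analysis: Stability and bias of self-generated guidance

We first locate the bias, without Assumption 1.

**Proposition 1.** *Consider a $T$-stage game with terminal cost $\Phi$ and $C^{k+1}$ data. Let $\pi_0,\dots,\pi_{T-1}$ be $C^1$ policies with a rollout $(z_t)$. Suppose that on this rollout, and on all nearby rollouts started at stage $1$, the backward pass is defined and $\kappa_t(x_t)=\pi_t(x_t)$. Let $V_1^i$ be the cost-to-go of these policies from stage $1$, and let $e_t=\max_i|\nabla_uq^i_t(z_t)|$. Then*
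$$
\big|\nabla_{u^i}(c^i+\gamma V^i_1\circ f)(z_0)\big|\le C\sum_{1\le t_1<\dots<t_k<T}e_{t_1}\cdots e_{t_k}.
$$
*The constant depends only on $k$, $T$, the dimensions, and bounds along the rollout on the derivatives of the data, on $D\pi_t$, and on the inverse stage Jacobians.*

All proofs are in the Appendix.

Proposition 1 suggests a gradient error of $\varepsilon^k$, and hence a gap of $\varepsilon^{2k}$. However, it presupposes a fixed point, and its constant grows with $T$. The next theorem removes both limitations.

**Theorem 1.** *Under Assumption 1, there are $\varepsilon_0,\delta_0,C>0$ and $\theta\in(0,1)$, depending only on $k,\gamma,M,L,n,m$, with the following properties. Let $0<\varepsilon\le\varepsilon_0$ and $\|\Phi-\bar V\|_{C^k}\le\delta_0$, and put $\mathcal B=\{\pi:\|\pi-\bar\pi\|_\infty\le\delta_0\}$.*

1. *On $\mathcal B$, the guide is defined, and $\|\mathcal G_T\pi-\mathcal G\pi\|_\infty\le C\theta^T$ for a map $\mathcal G$ independent of $\Phi$. This map has exactly one fixed point $\hat\pi\in\mathcal B$. It is Lipschitz, and $\|\hat\pi-\bar\pi\|_\infty\le C\varepsilon$.*
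2. *The fixed point satisfies*
$$
\operatorname{Gap}(\hat\pi)\le C\varepsilon^{2k}.
$$
*More generally, if $\pi\in\mathcal B$ and $\Delta=\|\pi-\hat\pi\|_\infty$, then $\operatorname{Gap}(\pi)\le C(\varepsilon^{2k}+\varepsilon\Delta+\Delta^2)$.*
3. *Suppose $\|\pi_0-\bar\pi\|_\infty\le\delta_0/2$, $2\eta\rho\le1$, $\|\Gamma_j\|_\infty\le G$ for all $j$, and $C\theta^T+G/\rho\le\delta_0/2$. Then the iterates (2) stay in $\mathcal B$, and*
$$
\|\pi_j-\hat\pi\|_\infty\le(1-\eta\rho)^j\delta_0+C\theta^T+G/\rho .
$$
4. *Suppose the game has a $C^k$ feedback Nash equilibrium $\pi^*$ with $\|\pi^*-\bar\pi\|_\infty\le M\varepsilon$, $\|V^{\pi^*}-\bar V\|_{C^k}\le M\varepsilon$ and $|D^k\pi^*|\le M$. Then $\|\hat\pi-\pi^*\|_\infty\le C\varepsilon^k$.*

The accuracy $\delta_0$ required of the initial policy and terminal cost does not depend on $\varepsilon$. By items 2 and 3, the iterates reach gap $O(\varepsilon^{2k})$ once $\theta^T+G/\rho\le\varepsilon^{2k-1}$, so a logarithmic guidance horizon suffices.

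Strong guidance toward a fixed policy inherits that policy's error [1]. Here the guide improves with the policy, and the bound improves as $\rho$ grows. The theorem treats the policy gradient as a bounded disturbance, which covers any clipped estimate.

**Remark 1 (Curvature of the dynamics).** Dropping $D^2f$ from (1), as in [1] and [4], can cost two orders in the gap. Consider two undiscounted stages with $x_1=x_0+u^1$ and $x_2=\frac12(x_1+u^2)^2$. Both agents pay $\frac12|u|^2+x_2$, and agent 1 also pays $\varepsilon u^2$.

The fixed point has $u^2=-x_1/2$, but the linearized model assigns agent 2 a zero feedback gain. Agent 1 therefore solves $u^1+x_1/2=0$. Its true cost is $\frac12(u^1)^2+\frac14x_1^2-\frac\varepsilon2x_1$, which has slope $-\varepsilon/2$ and curvature $3/2$ there. The gap is $\varepsilon^2/12$. With $D^2f$ retained, it is zero.

## V. Limits of continuous policies in nonlinear games

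One might hope to remove the remaining gap by decaying $\rho$, training longer, or enlarging the policy network. In general this is impossible.

**Theorem 2.** *Fix $k\ge2$ and $\gamma\in(0,1)$.*

1. *There is a two-agent game with three-dimensional state, scalar controls, and $C^\infty$ data $f$, $\bar c^1=\bar c^2$, $g^1$, $g^2$ that satisfies Assumption 1 and has the following property. For some $c>0$, every $\varepsilon\in(0,1]$ and every continuous policy $\pi$,*
$$
\operatorname{Gap}(\pi)\ge c\,\varepsilon^{2k}.
$$
2. *There is also a game of this form with $|D\bar F^t|\le M2^{-t}$ in which, for some $C$, every $\varepsilon\in(0,\frac12]$ and every continuous policy $\pi$,*
$$
\operatorname{Gap}(\pi)\ge\varepsilon^{2k}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big).
$$

In the first game, Theorems 1 and 2 give
$$
\inf_{\pi\text{ continuous}}\operatorname{Gap}(\pi)=\Theta(\varepsilon^{2k})\qquad(\varepsilon\to0),
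$$
and degree-$k$ guidance attains this order. In particular, LQ guidance is worst-case optimal, up to a constant, under Assumption 1 with $k=2$. The second game shows that exponential stability does not improve the exponent. Neither game has a continuous equilibrium for any $\varepsilon$ in the stated range.

One mechanism drives both theorems. A backward step differentiates a value function and multiplies the result by an externality of size $\varepsilon$. A feature of wavelength $r$ therefore passes from one agent to another with gain about $\varepsilon/r$. Below the scale $r\approx\varepsilon$, features can grow until some best response must jump. Above it, the recursion is stable. Degree-$k$ polynomials resolve gradients at this critical scale with error $\varepsilon^k$.

## VI. Conclusion

For weakly misaligned games, self-generated local guidance is locally stable, and its Nash gap has the best worst-case order available to continuous deterministic policies.

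Several questions remain. Theorem 1 concerns updates in function space and needs an approximate terminal cost. It does not analyze sampling or network training. Theorem 2 does not cover discontinuous or randomized policies. For large misalignment, Proposition 1 is our only upper bound, and Theorem 2 shows that a small gap then requires further structure.

## VII. Appendix

### A. Variation of the backward step

Let the inputs of (1) depend on a parameter $s$. A dot on a function denotes its $s$-derivative *at a fixed argument*. Differentiating a Taylor polynomial term by term gives a telescoping sum:
$$
\frac{d}{ds}\mathcal J^l_zh=\mathcal J^l_z\dot h+\frac1{l!}D^{l+1}h(z)[\dot z,(\cdot-z)^l].
$$
Put $e^i=\nabla_uq^i(\cdot,\kappa)$. Applying this identity to (1) yields
$$
\begin{aligned}
\dot q&=\mathcal J^k_z(\dot c+\gamma\dot W\circ f)+R_1, &\qquad \dot v&=-\mathcal H^{-1}\big(\nabla_{u^i}\dot q^i(\cdot,v)\big)_i,\\
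\dot\kappa&=\mathcal J_x^{k-1}\dot v+R_2, & \dot W^+&=\mathcal J^k_x\big[\dot q(\cdot,\kappa)+e\cdot\dot\kappa\big]+R_3 .
\end{aligned}\tag{3}
$$
The polynomials $R_1,R_2,R_3$ are homogeneous about $z,x,x$, of degrees $k,k-1,k$ respectively. Their coefficients are $O(|\dot z|)$.

*Proof of Proposition 1.* Move $x_1$ at unit speed and follow the policies afterwards. Then $\dot c=0$, and all derivatives appearing in (3) are bounded by a constant of the stated kind. Put $m_j(t)=\max_{l\le j}|D^l\dot W_t(x_t)|$ for $j<k$, and $m_k(t)=1$.

Since $\kappa_t(x_t)=u_t$, (3) gives
$$
|D^j\dot q_t(z_t)|\le Cm_j(t+1)\quad(j\le k),\qquad |D^j\dot\kappa_t(x_t)|\le Cm_{j+1}(t+1)\quad(j<k).
$$
In $D^j(e\cdot\dot\kappa)(x_t)$, the highest derivative of $\dot\kappa$ is multiplied by $e(x_t)$. Hence
$$
m_j(t)\le Cm_j(t+1)+Ce_t\,m_{j+1}(t+1),\qquad m_j(T)=0\qquad(j<k).
$$
Backward induction bounds $m_j(t)$ by a constant times the sum of all products of $k-j$ factors with distinct indices among $e_t,\dots,e_{T-1}$.

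Finally, $V_1(x_1)=W_1(x_1)$ along the family, so $(\nabla V_1-\nabla W_1)(x_1)\cdot\dot x_1=\dot W_1(x_1)$. The first-order condition at stage $0$ holds with $W_1$ in place of $V_1$. The bound on $m_0(1)$ therefore proves the claim. ∎

### B. Stability of the backward pass

In Appendices B and C, constants depend only on $k,\gamma,M,L,n,m$.

**Removing the reference value.** Write $W_t=\mathcal J^k_{x_t}\bar V+w_t$. A Taylor polynomial of a composition depends only on the Taylor polynomials of its factors, so
$$
q^i=\mathcal J^k_x\bar V^i+\mathcal J^k_z(a^i+\varepsilon g^i+\gamma w^i\circ f).
$$
The first term does not depend on $u$. Thus $w$ obeys (1) and (3) with $c$ replaced by $a+\varepsilon g$, and $\kappa$ is unchanged. We use this form from now on. By (A1), the full gradient $\nabla a^i$ vanishes on the graph of $\bar\pi$.

**Norms.** Fix $L<L_1<L_2$ with $\theta:=\gamma L_2^{k+1}<1$. Choose $t_0\ge1$ with $ML^{t_0}\le L_1^{t_0}$, and set
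$$
|\xi|_x=\sum_{t=0}^{t_0-1}L_1^{-t}|D\bar F^t(x)\xi| .
$$
By (A3) and (A4),
$$
|\xi|\le|\xi|_x\le C|\xi|,\qquad|\xi|_{x'}\le(1+C|x-x'|)|\xi|_x,\qquad|D\bar F(x)\xi|_{\bar F(x)}\le L_1|\xi|_x.\tag{4}
$$
For $0<r\le1$, define
$$
\|h\|_{x,r}=\sum_{j=0}^k\frac{r^j}{j!}\,|D^jh(x)|_x ,
$$
using the multilinear operator norms induced by $|\cdot|_x$. For tuples indexed by agents, take the maximum. By Leibniz's rule, this seminorm is submultiplicative. Consequently, for a polynomial $P$,
$$
\|P\circ\psi\|_{x,r}\le\sum_j\frac{|D^jP(y)|}{j!}\,\|\psi-y\|_{x,r}^j,\tag{5}
$$
provided one norm is used for both the values of $\psi$ and the arguments of $P$.

Call $(z,w,\varepsilon)$ *$\mu$-small* if $|u-\bar\pi(x)|$, $\varepsilon$, and $|D^jw(f(z))|$ for $0\le j\le k$ are all at most $\mu$.

**Lemma 1.** *There are $K\ge1$ and $r_0\in(0,1]$ such that the following hold for $\mu$-small inputs whenever $K\mu\le r\le r_0$ and $r>0$. The backward step is defined, is $C^1$ in its inputs, and satisfies*
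$$
|\kappa(x)-\bar\pi(x)|+|D\kappa(x)-D\bar\pi(x)|\le C\mu,\tag{6}
$$
$$
\|\dot w^+\|_{x,r}\le\gamma L_2^k\|\dot w\|_{f(z),r}+C(r^k|\dot z|+|\dot\varepsilon|),\tag{7}
$$
$$
r|\dot\kappa(x)|\le C\big(\|\dot w\|_{f(z),r}+r^k|\dot z|+|\dot\varepsilon|\big).\tag{8}
$$
*If $\mu=0$, then $w^+=0$.*

*Proof.* Suppose first that $\mu=0$, so $q=\mathcal J^k_{\bar z(x)}a$. By (A1), $\nabla_uq(\bar z(x+\xi))=O(|\xi|^k)$. The stage Jacobian is invertible, so $v$ and $\kappa$ differ from $\bar\pi$ by $O(|\xi|^k)$ at $x+\xi$. Since $k\ge2$, this gives $e(x)=0$ and $De(x)=0$. Also $a(\cdot,\kappa)=O(|\xi|^{2k})$, so $w^+=0$.

For general $\mu$, the Taylor coefficients of $q$ at $z$ are within $C\mu$ of those of $a$ at $\bar z(x)$. The latter lie in a compact set on which the stage Jacobian is invertible. For small $\mu$, the implicit function theorem therefore applies uniformly and gives a unique root in a fixed ball around $u$. The Taylor coefficients at $x$ of $v-u$, $\kappa-u$, $e$ and $\mathcal H^{-1}$, up to any fixed order, are bounded smooth functions of those of $q$, with bounded derivatives. This proves (6), the $C^1$ dependence, and
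$$
\|e\|_{x,r}\le C(\mu+r^2).\tag{9}
$$

Put $y=f(z)$, $\omega=\|\dot w\|_{y,r}$, $\Sigma=\omega+r^k|\dot z|+|\dot\varepsilon|$ and $\zeta=\mu/r+r$. Let $\psi$ be either $(\cdot,v)$ or $(\cdot,\kappa)$. Then $\|\psi-z\|_{x,r}\le Cr$.

By (3), $|D^j\dot q(z)|\le Cr^{-j}\Sigma$ for $j\le k$. Hence (5) gives $\|\nabla_u\dot q\circ\psi\|_{x,r}\le C\Sigma/r$. The formulas for $\dot v$ and $\dot\kappa$ now yield
$$
\|\dot\kappa\|_{x,r}\le C\Sigma/r,\tag{10}
$$
which proves (8).

For (7), let $f_k=\mathcal J^k_zf$. By (6), the map $f_k\circ\psi$ has value $y+O(\mu)$ and derivative $D\bar F(x)+O(\mu)$ at $x$. Its higher derivatives are bounded, and $y=\bar F(x)+O(\mu)$. Measuring its values in $|\cdot|_y$, we get from (4) and (5)
$$
\|f_k\circ\psi-y\|_{x,r}\le(L_1+C\zeta)r,\qquad\|\dot w\circ f_k\circ\psi\|_{x,r}\le(L_1+C\zeta)^k\omega .
$$
The polynomial $\dot w\circ f_k-\mathcal J^k_z(\dot w\circ f)$ has only terms of degrees $k+1,\dots,k^2$ about $z$, with coefficients at most $Cr^{-k}\omega$. Its composition with $\psi$ thus has norm at most $Cr\omega$. Therefore
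$$
\|\dot q\circ\psi\|_{x,r}\le(\gamma L_1^k+C\zeta)\omega+C(r^k|\dot z|+|\dot\varepsilon|).
$$
By (9) and (10), $\|e\cdot\dot\kappa\|_{x,r}\le C\zeta\Sigma$. Also $\|R_3\|_{x,r}\le Cr^k|\dot z|$. Since $\zeta\le1/K+r_0$, taking $K$ large and $r_0$ small proves (7). ∎

**Lemma 2.** *There is $\delta_1>0$ with the following property. Let $\varepsilon\le\delta\le\delta_1$. Suppose a trajectory satisfies $|u_t-\bar\pi(x_t)|\le\delta$ for $t<T$, and $|D^jw_T(x_T)|\le\delta$ for $j\le k$. Then every input of the backward pass is $C_1\delta$-small, for a constant $C_1$.*

*Moreover, consider a Lipschitz family of such trajectories and terminal polynomials, with $\varepsilon$ fixed and $|\dot z_t|\le AL_2^t$. For $KC_1\delta\le r\le r_0$ and almost every $s$,*
$$
\|\dot w_0\|_{x_0,r}+r|\dot\kappa_0(x_0)|\le C\big(Ar^k+\theta^T\|\dot w_T\|_{x_T,r}\big).\tag{11}
$$

*Proof.* Join $(\bar z(x_t),0,0)$ to $(z_t,0,\varepsilon)$ by a segment, and then to $(z_t,w_{t+1},\varepsilon)$ by another. If both segments are $r_0/K$-small, integrating (7) gives
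$$
\|w_t\|_{x_t,r_0}\le\theta\|w_{t+1}\|_{x_{t+1},r_0}+C\delta .
$$
Backward induction gives $\|w_t\|_{x_t,r_0}\le C\delta$, with a constant independent of $t$, $T$ and $\delta$. For small $\delta_1$, this bound maintains the required smallness at each step.

For (11), iterate (7) and then apply (8), using $\sum_t(\gamma L_2^k)^tL_2^t\le1/(1-\theta)$. ∎

### C. Proof of Theorem 1

**Step 1: The infinite-horizon guide.** Let $\pi\in\mathcal B$, with $\varepsilon\le\delta_0$ and $\delta_0$ small. Compare the passes started from $w_T=0$ and from $w_{T'}=0$, where $T'>T$. By Lemma 2, the second pass reaches time $T$ with coefficients $O(\delta_0)$.

Interpolate linearly between these two polynomials at time $T$, and apply (11) with $A=0$ and $r=r_0$. The outputs at time $0$ differ by at most $C\theta^T$. They therefore converge as $T\to\infty$, to a polynomial $w^\pi_x$ and a control $\mathcal G\pi(x)$, where $x=x_0$. By continuity, the step at $z=(x,\pi(x))$ maps $w^\pi_{f(z)}$ to $w^\pi_x$, and has $\kappa(x)=\mathcal G\pi(x)$.

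Interpolating instead between $0$ and $\mathcal J^k_{x_T}(\Phi-\bar V)$ gives $\|\mathcal G_T\pi-\mathcal G\pi\|_\infty\le C\theta^T$.

Below, each derivative estimate is applied for finite $T$ with $w_T=0$. It is then integrated and passed to the limit.

**Step 2: The fixed point.** Let $\mathcal P$ consist of the policies $\pi\in\mathcal B$ for which $\pi-\bar\pi$ is $\lambda_0$-Lipschitz. For $\pi\in\mathcal P$, consider the trajectories with $x_0(s)$ affine in $s\in[0,1]$ and
$$
u_t(s)=\pi(x_t(s))+sd_t,\qquad|d_t|\le d\le2\delta_0 .
$$
By (4), for almost every $s$,
$$
|\dot x_{t+1}|_{x_{t+1}}\le\big(L_1+C(\lambda_0+\delta_0)\big)|\dot x_t|_{x_t}+Cd .
$$
Fix $\lambda_0$, and then $\delta_0$, so small that the factor is at most $L_2$. As $L_2>1$, we obtain $|\dot z_t|\le C(|\dot x_0|+d)L_2^t$.

Let $\varepsilon\le\delta\le\delta_0$. Suppose $\pi\in\mathcal P$ and an arbitrary policy $\pi'$ both lie within $\delta$ of $\bar\pi$. Fix $x_0$, and let $d_t$ be the value of $\pi'-\pi$ at time $t$ on the rollout of $\pi'$. The family above then joins the two rollouts, and $|u_t-\bar\pi(x_t)|\le3\delta$ throughout. Applying (11) with $r=3KC_1\delta$ gives
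$$
\|\mathcal G\pi'-\mathcal G\pi\|_\infty\le C\delta^{k-1}\|\pi'-\pi\|_\infty.\tag{12}
$$

Next take $d_t=0$ and move $x_0$. By (6) and (11),
$$
\frac{d}{ds}\big[\kappa_0(x_0)-\bar\pi(x_0)\big]=(D\kappa_0-D\bar\pi)(x_0)\,\dot x_0+\dot\kappa_0(x_0)=O(\delta|\dot x_0|).
$$
So $\mathcal G\pi-\bar\pi$ is $C\delta$-Lipschitz. Lemma 2 and (6) also give $\|\mathcal G\bar\pi-\bar\pi\|_\infty\le C\varepsilon$.

Shrink $\delta_0$ so that the factor in (12) is at most $\frac12$ and the Lipschitz constant is at most $\lambda_0$. For small $\varepsilon_0$, $\mathcal G$ is then a contraction of $\mathcal P$, which is complete in the uniform metric. Its fixed point satisfies $\|\hat\pi-\bar\pi\|_\infty\le C\varepsilon\le\delta_0/4$. Moreover,
$$
\|\mathcal G\pi-\hat\pi\|_\infty\le\tfrac12\|\pi-\hat\pi\|_\infty\qquad\text{for all }\pi\in\mathcal B.\tag{13}
$$
This proves item 1.

**Step 3: Accuracy of the costate.** Write $w_x=w_x^{\hat\pi}$, $U(x)=w_x(x)$ and $P(x)=\nabla w_x(x)$. Lemma 2 now applies with $\delta=C\varepsilon$, so all Taylor coefficients of $w_x$ at $x$ are $O(\varepsilon)$.

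Move $x$ along a segment, and use (11) with $r=KC_1\delta$. This gives $|\dot w(x)|\le C\varepsilon^k|\dot x|$ and $|\nabla\dot w(x)|\le C\varepsilon^{k-1}|\dot x|$. We also have
$$
\frac{d}{ds}U(x)=P(x)\cdot\dot x+\dot w(x),\qquad\frac{d}{ds}P(x)=D^2w_x(x)\dot x+\nabla\dot w(x).
$$
Integrating shows that $U$ and $P$ are $C\varepsilon$-Lipschitz, and that
$$
|U(y')-U(y)-P(y)\cdot(y'-y)|\le C\varepsilon^k|y'-y|+C\varepsilon|y'-y|^2.\tag{14}
$$

**Step 4: The Nash gap.** Define
$$
\Psi^i(z)=a^i(z)+\varepsilon g^i(z)+\gamma U^i(f(z))-U^i(x).
$$
At $\hat z=(x,\hat\pi(x))$, the fixed point property $\kappa(x)=\hat\pi(x)$ gives
$$
\Psi^i(\hat z)=0,\qquad\nabla_{u^i}(a^i+\varepsilon g^i)(\hat z)+\gamma\,\partial_{u^i}f(\hat z)^\top P^i(f(\hat z))=0.\tag{15}
$$

Let $h$ change only the control of agent $i$, with $|h|\le\frac12$. Since $D^3a^i$ is bounded, the remainder $a^i(\hat z+h)-a^i(\hat z)-\nabla a^i(\hat z)\cdot h$ differs by at most $C\varepsilon|h|^2$ from the same remainder at $\bar z(x)$. The latter is at least $|h|^2/M$ by (A1) and (A2). For small $\varepsilon_0$, (14) and (15) therefore imply
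$$
\Psi^i(\hat z+h)\ge\frac{|h|^2}{2M}-C\varepsilon^k|h| .
$$

Now let $\pi\in\mathcal B$ and $\Delta=\|\pi-\hat\pi\|_\infty$. Replacing $\hat\pi(x)$ by $\pi(x)$ changes $\Psi^i$ by at most $C\Delta(\varepsilon+\Delta+|h|)$. Put $\Theta=\varepsilon^{2k}+\varepsilon\Delta+\Delta^2$. Minimizing over $|h|$ gives
$$
|\Psi^i(x,\pi(x))|\le C\Theta,\qquad\Psi^i(x,\pi(x)+h)\ge-C\Theta.\tag{16}
$$
If $|h|>\frac12$, then (A2) gives $a^i\ge(\frac12-\delta_0)^2/M-M\delta_0^2$, while the other terms of $\Psi^i$ are $O(\varepsilon)$. So for small $\delta_0$ and $\varepsilon_0$, (16) holds for all unilateral $h$.

With $\tilde V=\bar V+U$, every trajectory satisfies
$$
\sum_{t<T}\gamma^tc^i(z_t)=\tilde V^i(x_0)+\sum_{t<T}\gamma^t\Psi^i(z_t)-\gamma^T\tilde V^i(x_T).
$$
The last term tends to zero on admissible trajectories. Rollouts of $\pi$ are admissible: $|x_{t+1}-\bar F(x_t)|\le C$ and (A4) give $|x_t|=O(tL^t)$, and $\gamma L^2<1$.

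By (16), $V^{i,\pi}$ is finite and at most $\tilde V^i+C\Theta$. Every admissible deviation costs at least $\tilde V^i-C\Theta$. This proves item 2.

**Step 5: The guided update.** Put $\Delta_j=\|\pi_j-\hat\pi\|_\infty$. While $\pi_j\in\mathcal B$, Step 1 and (13) give
$$
\Delta_{j+1}\le(1-2\eta\rho)\Delta_j+2\eta\rho\big(\tfrac12\Delta_j+C'\theta^T\big)+\eta G=(1-\eta\rho)\Delta_j+\eta\rho\big(2C'\theta^T+G/\rho\big).
$$
Take $C\ge2C'$. By induction, $\Delta_j\le3\delta_0/4$, so $\pi_j\in\mathcal B$ for all $j$. Summing the recursion proves item 3.

**Step 6: Exact equilibria.** Let $U^*=V^{\pi^*}-\bar V$, $Q^*=a+\varepsilon g+\gamma U^*\circ f$ and $w^*_x=\mathcal J^k_xU^*$. Then $Q^*(\cdot,\pi^*)=U^*$, and one-step deviations show that $\nabla_{u^i}Q^{*i}(\cdot,\pi^*)=0$. Hence the step at $z=(x,\pi^*(x))$, applied to $w^*_{f(z)}$, gives $\kappa=\mathcal J_x^{k-1}\pi^*$ and
$$
w^+=w_x^*-\tfrac1{k!}\nabla_uQ^*(z)\cdot D^k\pi^*(x)[(\cdot-x)^k].
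$$
The last term has norm at most $C\varepsilon r^k$.

Both $w^*$ and $w^{\pi^*}$ give $O(\varepsilon)$-small inputs. Integrate (7) between them, with $z$ fixed and $r=C\varepsilon$, and take the supremum over $x$. This gives $\sup_x\|w_x^{\pi^*}-w^*_x\|_{x,r}\le C\varepsilon r^k$. Then (8) gives $\|\mathcal G\pi^*-\pi^*\|_\infty\le C\varepsilon^k$, and (13) proves item 4. ∎

### D. Proof of Theorem 2

**Model.** Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in $[-\frac14,\frac14]$, with $\chi(0)=1$. Let $\operatorname{sat}$ be smooth and compactly supported, with $\operatorname{sat}(u)=u$ for $|u|\le1$ and $|\operatorname{sat}(u)|\le|u|$ everywhere.

For item 1, choose $\lambda>1$ with $\gamma\lambda^{k+1}<1$. For item 2, take $\lambda=\frac12$. Choose an integer $p\ge1$ such that $\beta:=\gamma^p\le1/100$, and put $\Lambda=\lambda^p$. In item 1, take $p$ so large that also $\Lambda\ge120$. In both cases $\beta\Lambda\le1$.

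The state is $(x,\tau,\sigma)\in\mathbb R^3$. Define
$$
b_1(\tau)=\sum_{j\ge0\text{ even}}\chi(\tau-2^{jp}),\qquad b_2(\tau)=\sum_{j\ge1\text{ odd}}\chi(\tau-2^{jp}),
$$
$$
x^+=\lambda\big(x+b_1(\tau)\operatorname{sat}(u^1)+b_2(\tau)\operatorname{sat}(u^2)\big),\qquad\tau^+=\tau/2,\qquad\sigma^+=\sigma/2 .
$$

**Costs.** Let $g^1=b_2(\tau)\operatorname{sat}(u^2)$ and $g^2=b_1(\tau)\operatorname{sat}(u^1)$. Put
$$
\phi(x,\tau,\sigma)=\chi(\tau-1)\sum_{\nu\ge1}\chi(\sigma-\nu)\,2^{-\nu(k+1)}\cos(2^\nu x),
$$
$$
\bar c^1=\bar c^2=\tfrac12|u|^2+\phi(x+u^1,\tau,\sigma)-\min_v\big[\tfrac12v^2+\phi(x+v,\tau,\sigma)\big].
$$

The function $\phi$ is smooth, has bounded derivatives through order $k+1$, and satisfies $|\partial_x^2\phi|\le\frac12$. The minimizer $\bar u$ is therefore unique and smooth, with bounded derivatives through order $k$. The gradient of the minimum is $\nabla\phi(x+\bar u,\tau,\sigma)$, so the minimum has bounded derivatives through order $k+1$. Thus (A1)–(A3) hold with $\bar V=0$ and $\bar\pi=(\bar u,0)$.

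The map $\bar F$ equals $\operatorname{diag}(\lambda,\frac12,\frac12)$ unless $|\tau-1|\le\frac14$, which happens at most once on each orbit. Hence $|D\bar F^t|\le M\lambda^t$, and (A4) holds with $L=\max(\lambda,1)$. All trajectories of this game are admissible.

**Reduction to alternating moves.** Fix $\varepsilon\in(0,1]$ and an integer $\nu$ with $\ell:=2^{-\nu}\le\beta\varepsilon$. Put $A=\ell^k$ and $\delta=A/100$, so that $\delta\le\beta\varepsilon/100$. Suppose that a continuous policy satisfies
$$
\operatorname{Gap}(\pi)\le(1-\gamma)\delta^2/3.\tag{17}
$$

Consider the invariant set of states $(x,2^t,\nu2^t)$ with $t\in\mathbb Z$. When $t=jp$ with $j\ge0$, exactly one agent has $b_i=1$. We call this *move $j$*, so move $0$ is played last. All other coefficients $b_i$ vanish on this set.

The control of an agent with $b_i=0$ affects only the term $\frac12(u^i)^2$. A one-step deviation to zero shows that this term is at most $\operatorname{Gap}(\pi)$. Delete all such terms from both agents' costs. Each value falls by at most $2\operatorname{Gap}(\pi)/(1-\gamma)$. By (17), a one-step deviation then gains at most $\delta^2$.

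At move $j$, let $u_j(x)$ be the mover's control, $E_j(x)$ its reduced value, and $Z_j(x)$ the other agent's reduced value. Put $y_j(x)=x+\operatorname{sat}(u_j(x))$. For $j\ge1$,
$$
E_j=\tfrac12u_j^2+\beta Z_{j-1}(\Lambda y_j),\qquad Z_j=\tfrac12u_j^2+\varepsilon\operatorname{sat}(u_j)+\beta E_{j-1}(\Lambda y_j),\tag{18}
$$
$$
E_j(x)\le\delta^2+\tfrac12v^2+\beta Z_{j-1}(\Lambda(x+v))\qquad(|v|\le1).\tag{19}
$$
At move $0$, strong convexity and a deviation to $\bar u$ give
$$
\tfrac14(u_0-\bar u)^2\le E_0\le\delta^2,\qquad Z_0=E_0+\varepsilon\operatorname{sat}(u_0).\tag{20}
$$
Here $\bar u=A\sin((x+\bar u)/\ell)$. So $|\bar u|\le A$, and $\bar u$ takes the values $A$ and $-A$ at two points less than $4\ell$ apart.

Let $S_j=\sup|u_j|$. By (20), $98\delta\le S_0\le102\delta$.

**Lemma 3.** *For all $j$, $S_j\le\varepsilon/10$. The ratios $R_j=S_j/S_{j-1}$ satisfy*
$$
R_1\ge\frac{\beta\Lambda\varepsilon}{8\ell}-1,\qquad\text{and}\qquad R_{j+1}\ge\frac{\Lambda}{80}R_j-1\quad\text{whenever }R_1,\dots,R_j\ge2 .
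$$

*Proof.* **Upper bound.** Let $B_j=\max(\sup|E_j|,\sup|Z_j|)$. By (18), and by (19) with $v=0$,
$$
\tfrac12S_j^2\le\delta^2+2\beta B_{j-1},\qquad B_j\le\tfrac12S_j^2+\varepsilon S_j+\beta B_{j-1}.\tag{21}
$$
Also $B_0\le\delta^2+\varepsilon S_0$. Induction gives $S_j\le\varepsilon/10$ and $B_j\le\varepsilon^2/5$. In particular, $\operatorname{sat}(u_j)=u_j$.

**Regularity of the values.** Let $j\ge1$ and $|d|\le\delta$. Using (19) at $x+d$ with $v=u_j(x)-d$ gives
$$
E_j(x+d)\le E_j(x)-u_j(x)d+\tfrac12d^2+\delta^2.\tag{22}
$$
Divide a segment of length $D$ into $\lceil D/\delta\rceil$ equal steps and sum, in either direction. We obtain
$$
|E_j(x)-E_j(x')|\le(S_j+2\delta)|x-x'|+\delta^2.\tag{23}
$$
By (20), this also holds for $j=0$.

Now let $j\ge0$. The map $y_{j+1}$ is continuous and differs from the identity by a bounded function, so it is onto. This is the only use of continuity. For any $y=y_{j+1}(x)$, inequality (19) with $v=u_{j+1}(x)+d$ gives
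$$
\beta Z_j(\Lambda y)-\beta Z_j(\Lambda(y+d))\le S_{j+1}|d|+\tfrac12d^2+\delta^2 .
$$
Summing as before,
$$
|Z_j(x)-Z_j(x')|\le\frac{S_{j+1}+2\delta}{\beta\Lambda}|x-x'|+\frac{\delta^2}\beta.\tag{24}
$$

**Regularity of the controls.** Put $D=|x-x'|$ and $\omega=|u_j(x)-u_j(x')|$. For $j\ge1$, (18), (23) and $\beta\Lambda\le1$ give
$$
\varepsilon\omega\le|Z_j(x)-Z_j(x')|+S_j\omega+(S_{j-1}+2\delta)(D+\omega)+\delta^2 .
$$
By (20), this also holds for $j=0$, with $S_{-1}=0$. The coefficient of $\omega$ on the right is at most $\varepsilon/2$. Let $K_j=S_{j+1}+S_{j-1}+4\delta$. Then (24) and $4\delta^2/(\beta\varepsilon)\le\delta$ yield
$$
|u_j(x)-u_j(x')|\le\frac{2K_j}{\beta\Lambda\varepsilon}|x-x'|+\delta.\tag{25}
$$

**The first ratio.** Apply (25) with $j=0$ at the two points where $\bar u=\pm A$. Then
$$
S_0\le2A-5\delta\le\frac{8\ell\,(S_1+4\delta)}{\beta\Lambda\varepsilon}.
$$
Since $4\delta\le S_0$, the bound on $R_1$ follows.

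**Later ratios.** Suppose $j\ge1$ and $R_1,\dots,R_j\ge2$. Induction in (21) gives $B_{j-1}\le2\varepsilon S_{j-1}$. By (18) and (19), $-\beta B_{j-1}\le E_j\le\delta^2+\beta B_{j-1}$. Therefore
$$
\sup E_j-\inf E_j\le5\beta\varepsilon S_{j-1}.\tag{26}
$$

Choose $x$ with $|u_j(x)|\ge0.9S_j$, and put $D_*=\beta\Lambda\varepsilon S_j/(8K_j)$. Recall that $\delta\le S_j/98$. By (25), within distance $D_*$ of $x$, the control $u_j$ keeps its sign and satisfies $|u_j|\ge\frac12S_j+\frac32\delta$.

Starting from $x$, take $\lfloor D_*/\delta\rfloor+1$ steps of length $\delta$ in the direction of this sign. By (22), each step lowers $E_j$ by at least $\delta S_j/2$. The total decrease is at least $D_*S_j/2$. Comparing with (26) gives
$$
K_j\ge\frac{\Lambda S_j^2}{80\,S_{j-1}}.
$$
Finally, $S_{j-1}+4\delta\le S_j$, so $K_j\le S_{j+1}+S_j$. Dividing by $S_j$ completes the proof. ∎

**Item 1.** Choose $\nu$ with $\beta\varepsilon/2<\ell\le\beta\varepsilon$. Since $\Lambda\ge120$, Lemma 3 gives $R_j\ge2$ for every $j$. As $S_0>0$, this contradicts $S_j\le\varepsilon/10$. So (17) fails for every continuous policy:
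$$
\operatorname{Gap}(\pi)>\frac{1-\gamma}{3\cdot10^4}\,\ell^{2k}\ge c\,\varepsilon^{2k}.
$$

**Item 2.** Put $b=160/\Lambda$. For an integer $J\ge1$, choose $\nu$ with
$$
\tfrac12\beta\varepsilon b^{-J-1}<\ell\le\beta\varepsilon b^{-J-1}.
$$
Lemma 3 gives $R_1\ge2b^J$. It also gives $R_{j+1}\ge R_j/b$ as long as $R_1,\dots,R_j\ge2b$. Thus $R_j\ge2b^{J+1-j}$ for $j\le J$, and
$$
S_J\ge\ell^kb^{J^2/2}\ge(\beta\varepsilon/2)^k\,b^{J^2/2-k(J+1)} .
$$
Let $\varepsilon\le\frac12$ and $J=\lceil C_2\sqrt{\log(1/\varepsilon)}\rceil$, with $C_2$ large in terms of $k$, $\beta$ and $b$. The right side then exceeds $\varepsilon$, which contradicts Lemma 3. So (17) fails again, and
$$
\operatorname{Gap}(\pi)>\frac{1-\gamma}{3\cdot10^4}\,\ell^{2k}\ge\varepsilon^{2k}\exp\big(-C\sqrt{\log(1/\varepsilon)}\big).\qquad\blacksquare
$$
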